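\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Sharp Thresholds for the Existence of Optimal Quantum Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the quantum spline problem of Brody, Holm, and Meier has a minimizer if the initial Hamiltonian is not prescribed. The problem is to steer an $N$-level system through $q$ pure states at given times while changing the Hamiltonian as little as possible. For both exact interpolation and least-squares fitting, a minimizer exists for Baire-generic times and states if and only if $q\notin(\sqrt{2N-2},N]$. For $q>\sqrt{2N-2}$, exact interpolation has a minimizer for almost all data if and only if $q>N^2/2$, whereas least-squares fitting always lacks one on a set of positive measure. In particular, for $N<q\le N^2/2$, the data without an optimal interpolating spline form a nowhere dense set of positive measure. The proofs describe the loss of compactness by quantum Zeno limits and relate existence to the Diophantine approximation of the phases of these limits.
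\end{abstract}

\tableofcontents

\section{Introduction}

Brody, Holm, and Meier \cite{BHM12} posed the following control problem. One is given pure states $\phi_0,\ldots,\phi_q\in\C P^{N-1}$ and physical times, or knots, which we scale so that $0=x_0<x_1<\cdots<x_q=1$. A Hermitian matrix function $H$ on $I=[0,1]$ generates an evolution $U_H$ by the Schr\"odinger equation
\[
U_H'=-\ii HU_H,\qquad U_H(0)=\Id .
\]
A quantum spline should bring the states $\psi_j=U_H(x_j)\phi_0$ to the targets $\phi_j$ with the least change of $H$. The cost is
\begin{equation}\label{eq:J}
\mathcal J_\sigma(H)=\cI(H)+d_\sigma(\psi,\phi),\qquad
\cI(H)=\frac12\int_I|H'|^2\,dx,
\end{equation}
where $|\cdot|$ is the Hilbert--Schmidt norm and, for $\sigma>0$,
\[
d_\sigma(\psi,\phi)=\frac1{2\sigma^2}\sum_{j=1}^q\dist^2(\psi_j,\phi_j)
\]
with the Fubini--Study distance. Exact interpolation is the case $\sigma=0$, in which $d_0(\psi,\phi)$ is $0$ if $\psi_j=\phi_j$ for all $j$, and $+\infty$ otherwise.

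In \cite{BHM12} the value $H(0)$ is fixed beforehand. It is taken to generate the geodesic from $\phi_0$ to $\phi_1$, on the intuitive ground that this requires the least change at early times. Lin, Lue, and Tran \cite{LLT26} also fix $H(0)$. Working with targets in $\mathbf{SU}(N)$, they obtain critical points as subsequential limits of a fourth-order gradient flow, by the method of \cite{LT26}. The prescribed value is what makes $\cI$ coercive. The control task itself does not single out any such value, and a poor choice raises the cost. We call a minimizer of \eqref{eq:J} among \emph{all} Hamiltonians an \emph{optimal quantum spline}.

In this article, we determine when optimal quantum splines exist. For exact interpolation, with the knots and the states regarded together as the data, the answer is as follows.
\begin{center}
\begin{tabular}{l|l}
Number of targets & Data admitting an optimal quantum spline\\ \hline
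$q\le\sqrt{2N-2}$ & a residual set\\
$\sqrt{2N-2}<q\le N$ & meagre and null inside a non-empty open set\\
$N<q\le N^2/2$ & dense interior, but not full measure\\
$q>N^2/2$ & contain an open set of full measure
\end{tabular}
\end{center}
All four regimes occur for a three-level system, at $q=2,3,4,5$. The last three make up the range in which constant Hamiltonians interpolate only a null set of data, so that splines are needed. Theorem \ref{thm:main} gives the precise statement and also covers $\sigma>0$.

An optimal quantum spline may be taken traceless. Then $U_H$ minimizes $\int_I|D_xU_x|^2dx$ among the curves in $\mathbf{SU}(N)$ with the same values at the knots. By \cite[Theorem 1.1, Remark 1.2]{CGP24}, it is a natural Riemannian cubic spline of class $C^2$, that is,
\[
H'''+\ii[H,H'']=0\ \text{ between the knots},\qquad H'(0)=H'(1)=0 .
\]
Riemannian cubics were introduced in \cite{NHP89}. The work closest to ours is that of Heeren, Rumpf, and Wirth \cite[Lemma 2.15]{HRW19}. They showed that a natural minimizing spline may fail to exist, using three points on a closed geodesic and an irrational knot, for which the infimum is zero. They restored existence by adding a tension term. Corona, Giamb\`o, and Piccione \cite[Theorem 1.6]{CGP24} restored it by prescribing one velocity. Neither result says whether the unmodified problem is solvable for typical data. For extensions of quantum splines to density matrices and to population constraints, see \cite{ACCCS18,C26}.

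Several of our tools are borrowed. Lemma \ref{lem:avg} is a version of the strong-coupling quantum Zeno limit \cite{FP02}, proved by an integration by parts as in \cite{K50,BFGY22}. Comparison with a problem at infinity follows the concentration--compactness principle \cite{L84}. The fact that a constant Hamiltonian preserves populations but can approximate arbitrary phases is used, for a single target, in \cite{AMRS26}. Our estimate of the resonant set is the convergence half of Khintchine's theorem.

The new mechanism is a balance between two quantities. A finite spectral gap $\lambda$ is cheaper than an infinite one by an amount of order $\lambda^{-2}$. It also forces the relative phases at the knots to be close to $\lambda x_j$, and a phase error $\delta$ costs an amount of order $\delta^2$. A finite gap therefore wins only if the optimal phases can be approximated to within $O(1/\lambda)$. This condition is generic in the sense of Baire, but for $q\ge3$ and large $\lambda$ it holds only on a set of small measure.

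\section{Quantum Spline Interpolation via Relaxed Controls}

Throughout, $N,q\ge2$. Let $\mathcal X$ be the open $(q-1)$-simplex of knots $\bx=(x_1,\ldots,x_q)$, and let $\mathcal S=(\C P^{N-1})^{q+1}$ be the space of configurations $\phi=(\phi_0,\ldots,\phi_q)$. States are represented by unit vectors, and equality of states is understood up to a phase. The admissible Hamiltonians form the space $\mathcal H$ of Hermitian matrix functions of class $W^{1,2}(I)$, with
\[
\|H\|=|H(0)|+\|H'\|_{L^2}\ge\sup_I|H|.
\]
The maps $H\mapsto U_H(x)$ are smooth, and $\sup|U_H-U_K|\le\sup|H-K|$. We put
\[
m_\sigma(\bx,\phi)=\inf_{\mathcal H}\mathcal J_\sigma,\qquad
\mathcal E_\sigma=\{(\bx,\phi)\in\mathcal X\times\mathcal S: m_\sigma(\bx,\phi)\text{ is attained}\}.
\]
Since a smooth unitary curve can be drawn through any given points, $m_\sigma\le m_0<\infty$.

Let $\T=\R/2\pi\mathbb Z$, and write $\R\bx$ for the image of $\lambda\mapsto\lambda\bx$ in $\T^q$. We call $\bx$ \emph{independent} if $x_1,\ldots,x_q$ are linearly independent over $\mathbb Q$. Such knots form a residual set of full measure. For them $\lambda\mapsto\lambda\bx\in\T^q$ is injective, and $\R\bx$ is dense by Kronecker's theorem. We denote by $l_0,\ldots,l_q$ the Lagrange polynomials with $l_j(x_k)=\delta_{jk}$.

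\begin{definition}[Splittings]
A \emph{splitting} with $r$ blocks is a family $P=(P_1,\ldots,P_r)$ of non-zero, mutually orthogonal projections with sum $\Id$. A matrix $K$ is \emph{block diagonal} if it commutes with every $P_a$, and \emph{off-diagonal} if $P_aKP_a=0$ for every $a$. A configuration $\phi$ \emph{conserves} $P$ if each $|P_a\phi_j|$ is independent of $j$. It is \emph{reducible} if it conserves a splitting with $r\ge2$. It is \emph{toric} if it conserves one with $r=N$, which we call a conserved basis. The set of toric configurations is denoted by $\mathcal T$.
\end{definition}

\begin{definition}[Relaxed controls]
A \emph{relaxed control} is a triple $(P,K,\theta)$. Here $P$ is a splitting, $K\in\mathcal H$ is block diagonal with $\tr(P_aK)\equiv0$ for every $a$, and $\theta=(\theta^1,\ldots,\theta^r)\in(\T^q)^r$. Its \emph{knot states} are $\psi_0=\phi_0$ and
\[
\psi_j=\exp\Big(-\ii\sum_a\theta^a_jP_a\Big)U_K(x_j)\phi_0,\qquad j=1,\ldots,q.
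\]
Its \emph{energy} is $\cI(K)$ and its \emph{cost} is $\cI(K)+d_\sigma(\psi,\phi)$. We write $\bar m_\sigma(\bx,\phi)$ for the infimum of the cost, and $m^\infty_\sigma(\bx,\phi)\in[0,\infty]$ for the infimum over relaxed controls with $r\ge2$.
\end{definition}

The trace condition is only a normalization. Every block diagonal $L\in\mathcal H$ can be written as $L=K+\sum_a\beta_a'P_a$, with $\tr(P_aK)\equiv0$ and $\beta_a(0)=0$. Then
\begin{equation}\label{eq:trace}
U_L=\exp\Big(-\ii\sum_a\beta_aP_a\Big)U_K,\qquad
\cI(L)=\cI(K)+\frac12\sum_a\tr P_a\,\|\beta_a''\|_{L^2}^2 .
\end{equation}
Thus the traces can be moved into $\theta$ without raising the cost. In particular, $m_\sigma$ is the infimum over relaxed controls with one block, and $\bar m_\sigma=\min\{m_\sigma,m_\sigma^\infty\}$.

\begin{theorem}\label{thm:main}
Let $N,q\ge2$ and $\sigma\in[0,\infty)$. Then the following statements hold.
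\begin{itemize}
\item[(i)] $\mathcal E_\sigma$ is residual in $\mathcal X\times\mathcal S$ if and only if $q\notin(\sqrt{2N-2},N]$. For $q$ in this interval, $\mathcal E_\sigma$ is meagre and null inside a non-empty open set. For $q>N$, the set $\mathcal E_0$ has dense interior.
\item[(ii)] Let $q>\sqrt{2N-2}$. Then $\mathcal E_\sigma$ has full measure if and only if $\sigma=0$ and $q>N^2/2$. In all other cases, for every independent $\bx$, the configurations with no optimal quantum spline have positive measure.
\item[(iii)] If $\phi$ is not reducible, then for every $\bx$ an optimal quantum spline exists for $\sigma=0$ and for all sufficiently small $\sigma>0$. The reducible configurations form a closed semialgebraic set of codimension at least $q-\lfloor N^2/2\rfloor$.
\item[(iv)] If the knots are rational, for example equally spaced, then an optimal quantum spline exists for every $\phi$.
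\end{itemize}
\end{theorem}

\begin{remark}
The classification in (i) covers all $N$ and $q$. We do not decide whether $\mathcal E_\sigma$ has full measure when $q\le\sqrt{2N-2}$.
\end{remark}

\section{Solutions to the Minimization Problem}

The proof has four parts.
\begin{description}
\item[1.] Preliminary Estimates (\S\ref{sec:pre}). Sequences of bounded energy converge to relaxed controls. Two blocks whose relative phases lie on $\R\bx$ can be merged with a gain in cost.
\item[2.] Generic Existence (\S\ref{sec:gen}). A small displacement of the knots creates such a resonance and costs less than the gain. This settles all non-toric configurations.
\item[3.] Toric Configurations (\S\ref{sec:toric}). Here the relaxed infimum is zero, and the question is whether a constant Hamiltonian attains it. This produces the thresholds $\sqrt{2N-2}$ and $N$.
\item[4.] Non-Existence (\S\ref{sec:non}). Near a suitable toric configuration, a minimizer can exist only if a Diophantine inequality holds. This inequality fails on a set of positive measure.
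\end{description}

\subsection{The Preliminary Estimates}\label{sec:pre}

\begin{lemma}[Averaging]\label{lem:avg}
Let $\Lambda=\sum_a\lambda_aP_a$, with real $\lambda_a$ and $g=\min_{a\ne b}|\lambda_a-\lambda_b|>0$. Let $L\in\mathcal H$ be block diagonal, and let $B\in\mathcal H$ be off-diagonal with $B(0)=0$. If $\|L\|,\|B\|\le R$, then
\[
\sup_I|U_{\Lambda+L+B}-e^{-\ii x\Lambda}U_L|\le(2+3R)\,\|B'\|_{L^2}/g .
\]
\end{lemma}

\begin{proof}
Put $S=\sum_{a\ne b}P_aBP_b/(\lambda_a-\lambda_b)$. Then $[\Lambda,S]=B$, $S(0)=0$, and $\|S\|\le\|B'\|_{L^2}/g$. For $U=U_{\Lambda+L+B}$ and $V=e^{-\ii x\Lambda}U_L=U_{\Lambda+L}$, we compute
\[
\big(V^*(\Id+S)U\big)'=V^*\big(S'+\ii[L,S]-\ii SB\big)U .
\]
Integration gives $|V^*U-\Id|\le(2+3R)\|S\|$.
\end{proof}

\begin{lemma}[Compactness]\label{lem:cpt}
Let $(\bx^n,\phi^n)\to(\bx,\phi)$, and let $(P^n,K_n,\theta^n)$ be relaxed controls with $r$ blocks and bounded energy. Along a subsequence, their knot states converge to those of a relaxed control for $(\bx,\phi)$ with at least $r$ blocks and with energy at most $\liminf\cI(K_n)$. If $r=1$ and $\bx^n=\bx$ is rational, the limit may be taken with one block.
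\end{lemma}

\begin{proof}
We pass to subsequences freely, first so that $\cI(K_n)$ tends to its lower limit. Write $K_n(0)=W_n\diag(\mu^n)W_n^*$, where the unitary matrices $W_n$ converge to $W$ and the $W_n^*P_a^nW_n$ are fixed coordinate projections. Assume that every difference $\mu_s^n-\mu_t^n$ converges in $[-\infty,\infty]$. Call $s,t$ equivalent if they belong to the same block and this limit is finite. Let $(Q_b)$ be the coordinate splitting given by the classes, and let $\lambda_b^n$ be the mean of $\mu^n$ on the class $b$. Then
\[
W_n^*K_nW_n=\Lambda_n+L_n+B_n,\qquad\Lambda_n=\sum_b\lambda_b^nQ_b,
\]
where $L_n$ is block diagonal for $(Q_b)$, $B_n$ is off-diagonal, $B_n(0)=0$, and both are bounded in $\mathcal H$. Moreover $\cI(L_n)\le\cI(K_n)$. Lemma \ref{lem:avg}, applied in each of the original blocks, gives
\[
U_{K_n}=W_ne^{-\ii x\Lambda_n}U_{L_n}W_n^*+o(1)
\]
uniformly on $I$. We may assume that $L_n\to L$ weakly in $\mathcal H$ and uniformly. We may also assume that $\theta^{n,a}+\lambda^n_b\bx^n$ converges in $\T^q$ whenever the class $b$ lies in the block $a$. The splitting $(WQ_bW^*)$, the Hamiltonian $WLW^*$ and these limit phases give the required control, after the normalization \eqref{eq:trace}.

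In the last case, take $\theta^n=0$. Since $\R\bx$ is closed, $\lambda_b^n\bx\to\lambda_b\bx$ for some $\lambda_b\in\R$. The Hamiltonian $W(L+\sum\lambda_bQ_b)W^*$ has energy $\cI(L)$ and the limiting knot states.
\end{proof}

Since $d_\sigma$ is lower semicontinuous, $\bar m_\sigma$ is always attained. Likewise $m^\infty_\sigma$ is attained when finite, and it is lower semicontinuous on $\mathcal X\times\mathcal S$. The knot states of a relaxed control with zero energy are toric, as one sees by diagonalizing the constant $K$ in each block. Conversely, every toric configuration is produced by a relaxed control with $r=N$ and $K=0$.

\begin{lemma}[Realization]\label{lem:real}
If $\bx$ is independent, then $m_\sigma(\bx,\phi)=\bar m_\sigma(\bx,\phi)$.
\end{lemma}

\begin{proof}
Given $(P,K,\theta)$, write $\theta^a=\lambda_a\bx+\delta^a$ in $\T^q$, with $\delta^a\in\R^q$ arbitrarily small. Put $\beta_a(x)=\lambda_ax+\sum_{j\ge1}\delta_j^al_j(x)$. By \eqref{eq:trace}, the Hamiltonian $K+\sum\beta_a'P_a$ has the same knot states, and its energy is $\cI(K)+O(|\delta|^2)$.
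\end{proof}

\begin{lemma}[Merging resonant blocks]\label{lem:merge}
For $R\ge1$ there are $\tau_0,C>0$, depending only on $N,q,R$, with the following property. Let $(P,K,\theta)$ be a relaxed control with $r\ge2$ and knot states $\psi_j$. Suppose that
\[
\|K\|\le R,\qquad|P_a\phi_0|\ge1/R,\qquad x_j-x_{j-1}\ge1/R\qquad\text{for all }a,j,
\]
and that $\theta^1-\theta^2=\lambda\bx$ for some $\lambda\ge1$. Let $Q=P_1+P_2$, let $0<\tau\le\tau_0$, and let $Z_j=QZ_jQ$ be skew-Hermitian with $|Z_j|\le1$, $j=1,\ldots,q$. Then some relaxed control has the knot states $e^{\tau Z_j}\psi_j$ and energy at most
\[
\cI(K)-\tau\,\cI(QK)+C\lambda^2\tau^2 .
\]
\end{lemma}

\begin{proof}
We keep the blocks $a\ge3$ and replace $P_1,P_2$ by the single block $Q$. Since the phases of this block are free, it suffices to work with rays in $\operatorname{ran}Q$. We write $K$ for its restriction to this space. Put
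\[
\eta_j=e^{-\ii\lambda x_jP_1}U_{(1-\tau)K}(x_j)Q\phi_0 .
\]
For $\tau=0$ this spans the ray of $Q\psi_j$. Hence the rays of $\eta_j$ and $e^{\tau Z_j}Q\psi_j$ are at distance $O(\tau)$.

Consider a vector $\eta=(u,v)\in\operatorname{ran}P_1\oplus\operatorname{ran}P_2$ with $u,v\ne0$. The map $(A,\beta)\mapsto[e^Ae^{-\ii\beta P_1}\eta]$, with $A$ off-diagonal and skew-Hermitian and $\beta$ real, is a submersion at $(0,0)$. Indeed, $A\eta=(Yv,-Y^*u)$ with $Y$ arbitrary. Rank-one choices of $Y$ give all $(u_1,0)$ with $u_1\perp u$, all $(0,v_1)$ with $v_1\perp v$, and $(|v|^2u,-|u|^2v)$. Together with $(\ii u,0)$ and $\ii\eta$, these span the tangent space of the sphere through $\eta$.

The $\eta_j$ lie in a compact set of such vectors, determined by $R$. So for small $\tau$ there are $A_j,\beta_j=O(\tau)$ such that $e^{A_j}e^{-\ii\beta_jP_1}\eta_j$ spans the ray of $e^{\tau Z_j}Q\psi_j$. Put $A=\sum_{j\ge1}A_jl_j$ and $\beta=\sum_{j\ge1}\beta_jl_j$. The evolution
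\[
U=e^Ae^{-\ii(\lambda x+\beta)P_1}U_{(1-\tau)K}
\]
starts at $\Id$ and reaches the required rays. Its Hamiltonian is
\[
\ii U'U^*=\lambda P_1+(1-\tau)K+Y_1+Y_2,\qquad
Y_1=\beta'P_1+[A,\lambda P_1+(1-\tau)K]+\ii A',
\]
where $\|Y_1\|\le C\lambda\tau$ and $\|Y_2\|\le C\lambda\tau^2$. Now $Y_1-\beta'P_1$ is off-diagonal and $\tr(P_1K')=0$, so $Y_1'$ is pointwise orthogonal to $K'$. The energy in this block is therefore at most $(1-\tau)^2\cI(K)+C\lambda^2\tau^2$. Removing the trace by \eqref{eq:trace} completes the proof.
\end{proof}

\subsection{The Generic Existence}\label{sec:gen}

We use Alexandrov's theorem: a semiconcave function on an open subset of a Euclidean space has a second-order Taylor expansion at almost every point \cite[\S6.4]{EG92}.

\begin{theorem}\label{thm:gen}
Let $\sigma\ge0$ and $\phi\notin\mathcal T$. For all $\bx$ in a residual subset of $\mathcal X$, no minimizing relaxed control has $r\ge2$ and $P_a\phi_0\ne0$ for all $a$. For these knots, $(\bx,\phi)\in\mathcal E_\sigma$.
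\end{theorem}

\begin{proof}
A block with $P_a\phi_0=0$ can be joined to a block with $P_b\phi_0\neq0$ without changing the cost. Hence the first assertion yields a relaxed minimizer with one block, and this proves the second.

Write $\bar m(\bx)=\bar m_\sigma(\bx,\phi)$. Let $X_R$ be the set of knots admitting a relaxed minimizer with $r\ge2$, $\|K\|\le R$, and all $|P_a\phi_0|\ge1/R$. It suffices to show that $X_R$ is closed and has empty interior.

\smallskip\noindent\textbf{$\bullet$ Moving the knots.}
Let $(P,K,\theta)$ be a minimizer for the knots $\by$. For $\bz$ near $\by$, put $h(x)=x+\sum_{j\ge1}(y_j-z_j)l_j(x)$, using the Lagrange polynomials of $\bz$. This is a diffeomorphism of $I$ with $h(z_j)=y_j$. The Hamiltonian $K_\bz=h'\cdot(K\circ h)$ generates $U_K\circ h$. Thus $(P,K_\bz,\theta)$ has, at the knots $\bz$, the same knot states $\psi$. Its cost is
\[
f_\by(\bz)=d_\sigma(\psi,\phi)+\frac12\int_I\frac{|h''(x)K(u)+h'(x)^2K'(u)|^2}{h'(x)}\bigg|_{x=h^{-1}(u)}du .
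\]
This is a smooth function of $\bz$, and its derivatives are bounded in terms of $\|K\|$, locally uniformly in $\by$. Also $f_\by\ge\bar m$, with equality at $\by$. In particular, $\bar m$ is upper semicontinuous.

Let $\by_n\in X_R$ converge to $\by$. A weak limit of the corresponding minimizers obeys the same bounds and has cost at most $\liminf\bar m(\by_n)\le\bar m(\by)$. So $X_R$ is closed.

\smallskip\noindent\textbf{$\bullet$ Creating a resonance.}
Suppose that $X_R$ contains a small ball. On this ball $\bar m=\inf_\by f_\by$, and the $f_\by$ are uniformly bounded in $C^2$. Thus $\bar m$ is semiconcave there. Choose an independent $\by$ in the ball at which $\bar m$ has a second-order expansion, and let $(P,K,\theta)$ be its minimizer from the definition of $X_R$. Since $f_\by-\bar m\ge0$ vanishes at $\by$, we have
\begin{equation}\label{eq:loss}
f_\by(\bz)-\bar m(\bz)\le C_1|\bz-\by|^2\qquad\text{for }\bz\text{ near }\by .
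\end{equation}
We now label the blocks and choose the matrices $Z_j$ of Lemma \ref{lem:merge}.

\begin{description}
\item[Case $1^\circ$] If $\cI(K)>0$, label the blocks so that $\cI(QK)>0$, and take all $Z_j=0$.
\item[Case $2^\circ$] If $\cI(K)=0$, then $\psi$ is toric. Hence $\psi_j\ne\phi_j$ for some $j$, and $\sigma>0$. Let $\chi$ be the midpoint of a shortest geodesic from $\psi_j$ to $\phi_j$. The function $\dist(\cdot,\chi)+\dist(\chi,\phi_j)$ majorizes $\dist(\cdot,\phi_j)$, with equality at $\psi_j$. It is smooth there and has non-zero differential. The skew-Hermitian matrices supported in pairs of blocks span $\mathfrak u(N)$. We can therefore label the blocks and choose $Z_j=QZ_jQ$, with the other $Z_k=0$, so that replacing $\psi_j$ by $e^{\tau Z_j}\psi_j$ lowers $d_\sigma$ by at least $c\tau$ for small $\tau>0$.
\end{description}

Since $y_q=1$ and $\by$ is independent, Kronecker's theorem gives $\lambda_n\to\infty$ and $\delta_n\to0$ in $\R^{q-1}\times\{0\}$ with
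\[
\lambda_n\by+\delta_n=\theta^1-\theta^2\quad\text{in }\T^q .
\]
At the knots $\bz_n=\by+\delta_n/\lambda_n$ we have the exact resonance $\theta^1-\theta^2=\lambda_n\bz_n$. Apply Lemma \ref{lem:merge} to $(P,K_{\bz_n},\theta)$, noting that $\cI(QK_{\bz_n})\to\cI(QK)$. In both cases,
\[
\bar m(\bz_n)\le f_\by(\bz_n)-c\tau+C\lambda_n^2\tau^2
\]
for large $n$ and small $\tau$, with $c,C>0$ independent of both. Taking $\tau=c/(2C\lambda_n^2)$ and using \eqref{eq:loss}, we obtain
\[
\frac{c^2}{4C\lambda_n^2}\le\frac{C_1|\delta_n|^2}{\lambda_n^2}.
\]
This contradicts $\delta_n\to0$.
\end{proof}

\subsection{The Toric Configurations}\label{sec:toric}

Let $e_1,\ldots,e_N$ be the standard basis. For a real unit vector $\xi\in S^{N-1}$ and $\theta\in(\T^q)^N$, put
\[
\phi(\xi,\theta)_j=\sum_s\xi_se^{-\ii\theta_j^s}e_s,\qquad\theta_0^s:=0 .
\]
Then $\mathcal T$ is the image of the compact connected analytic manifold
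\[
M=\mathbf U(N)\times S^{N-1}\times(\T^q)^N\quad\text{under}\quad\Psi(W,\xi,\theta)=W\phi(\xi,\theta).
\]
Let $\mathcal C_\bx$ be the set of configurations interpolated exactly, at the knots $\bx$, by a constant Hamiltonian. It is the image of the points of $M$ with $\theta\in(\R\bx)^N$.

Let $\R_0^r$ denote the vectors in $\R^r$ with sum zero. We record the population differences by
\[
p(\phi)=\big(|\phi_{j,s}|^2-|\phi_{0,s}|^2\big)_{j,s}\in(\R_0^N)^q .
\]
For a partition $\pi$ of $\{1,\ldots,N\}$ into $r$ classes, summation over each class gives $p^\pi(\phi)\in(\R^r_0)^q$. The differentials $dp$ and $dp^\pi$ are onto wherever all $\phi_{j,s}\ne0$.

Let $\mathfrak o$ be the space of skew-Hermitian matrices with zero diagonal. The matrices $e^A$, $A\in\mathfrak o$, parametrize the orthonormal bases near the standard one, up to phases. At $\phi=\phi(\xi,\theta)$ with all $\xi_s>0$, let $D$ and $D^\pi$ be the differentials at $0\in\mathfrak o$ of $A\mapsto p(e^A\phi)$ and $A\mapsto p^\pi(e^A\phi)$. Explicitly,
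\begin{equation}\label{eq:D}
(DA)_{j,s}=2\operatorname{Re}\sum_t\xi_s\xi_tA_{st}\big(e^{\ii(\theta_j^s-\theta_j^t)}-1\big).
\end{equation}
The ranks do not depend on $\xi$. By analyticity, they all take their largest values on an open dense set $\Omega_0$ of phases $\theta$.

\begin{lemma}\label{lem:rank}
On $\Omega_0$, the map $D$ is onto if $q\le N$ and injective if $q\ge N$. If $q\le N^2/2$, then $D^\pi$ is onto for some partition $\pi$ with two classes.
\end{lemma}

\begin{proof}
Let $q=N$. Choose $e^{-\ii\theta_j^s}=\ii$ for $s=j$, and $\theta^s_j=0$ otherwise. If $DA=0$, then \eqref{eq:D} gives $\operatorname{Re}((\ii-1)A_{sj})=0$ for $s\ne j$. Exchanging $s,j$ and using $A_{js}=-\overline{A_{sj}}$ gives $\operatorname{Re}((\ii+1)A_{sj})=0$. Hence $A=0$. Both spaces have dimension $N(N-1)$, so $D$ is bijective. Deleting or adding states proves the first assertion.

Next let $k=\lfloor N/2\rfloor$, and take the classes $\{s\le k\}$ and $\{s>k\}$. The components of $D^\pi A$ for the first class are
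\[
2\operatorname{Re}\sum_{s\le k<t}\xi_s\xi_tA_{st}\big(e^{\ii(\theta_j^s-\theta_j^t)}-1\big),\qquad j=1,\ldots,q .
\]
The characters $e^{\ii(\alpha_s-\alpha_t)}$ of $\T^N$, $s\le k<t$, their conjugates, and $1$ are distinct. So the matrices $(e^{\ii(\alpha_s-\alpha_t)}-1)_{s\le k<t}$ span $\C^{k\times(N-k)}$ over $\R$. This space has real dimension $\lfloor N^2/2\rfloor\ge q$, so $q$ of them can be chosen linearly independent.
\end{proof}

\begin{theorem}\label{thm:toric}
The following statements hold.
\begin{itemize}
\item[(i)] The compact set $\mathcal T$ is null if $q>N$, and has non-empty interior if $q\le N$.
\item[(ii)] If $q>\sqrt{2N-2}$, then $\mathcal C_\bx$ is null and meagre for every $\bx$.
\item[(iii)] If $q\le\sqrt{2N-2}$ and $\bx$ is independent, then $\mathcal T\setminus\mathcal C_\bx$ is nowhere dense in $\mathcal S$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(i).} The map $\Psi$ is unchanged by scalar multiples of $W$ and by a common shift of all $\theta^s$. Its rank is therefore at most $N^2-1+(N-1)(q+1)$. For $q>N$ this is less than $\dim\mathcal S=2(N-1)(q+1)$, and Sard's theorem applies. For $q\le N$, the map $D$ is onto at some toric configuration. By the implicit function theorem, $p(e^A\phi)=0$ is solvable for all nearby $\phi$.

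\textbf{(ii).} By (i), we may assume $q\le N$. The set $\mathcal C_\bx$ is swept out by a smooth family of $\mathbf U(N)$-orbits with $2N-2$ parameters, namely $\xi$ and the differences of the eigenvalues. The stabilizer of a configuration contains $\mathbf U(1)$, and it contains $\mathbf U(1)\times\mathbf U(N-q-1)$ if $q<N$. Hence every orbit has codimension at least $q^2$ if $q<N$, and at least $N^2-1$ if $q=N$. Both numbers exceed $2N-2$. So $\mathcal C_\bx$ is null by Sard's theorem. As a countable union of compact null sets, it is also meagre.

\textbf{(iii).} Here $q+1\le N$. Let $M'$ be the set of $(W,\xi,\theta)\in M$ for which
\[
(\tilde W,\tilde\xi,\lambda)\longmapsto\Psi\big(\tilde W,\tilde\xi,(\theta^s+\lambda_s\bx)_s\big)
\]
is a submersion at $(W,\xi,0)$. At such a point, the value $\Psi(W,\xi,\theta)$ is still attained when $\theta$ is replaced by a nearby element of the dense set $(\R\bx)^N$. Thus $\Psi(M')$ is an open subset of $\mathcal S$ contained in $\mathcal C_\bx$. If $M'\ne\emptyset$, then $M'$ is dense by analyticity, so $\mathcal T$ is the closure of $\Psi(M')$ and (iii) follows.

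To find a point of $M'$, take $\theta^s=\lambda_s\bx$ with $\lambda_1=0$, and take all $\xi_s>0$. The Gram matrix of the states is
\[
G=\sum_s\xi_s^2\gamma(\lambda_s),\qquad\gamma(\lambda)=\big(e^{\ii\lambda(x_j-x_k)}\big)_{0\le j,k\le q}.
\]
For generic $\lambda_2,\ldots,\lambda_N$ the states are linearly independent, as the Vandermonde choice $\lambda_s=s-1$ shows. Then every infinitesimal variation of the vectors which fixes $G$ is induced by $\mathfrak u(N)$. It therefore suffices that
\begin{equation}\label{eq:span}
\gamma(\lambda_s)-\gamma(0),\quad\gamma'(\lambda_s)\quad(2\le s\le N),\qquad\ii[\Delta,G]\quad(\Delta\text{ real diagonal})
\end{equation}
span the space $V$ of Hermitian matrices with zero diagonal. These are the variations of $G$ caused by changing $\xi$, changing $\lambda_s$, and rephasing the vectors.

The frequencies $x_j-x_k$, $j\ne k$, are distinct and non-zero. So the matrices $\gamma(\lambda)-\gamma(0)$ span $V$, which has dimension $q(q+1)$. The subspace $V_0=\{\ii[\Delta,\gamma(0)]\}$ has dimension $q$. Consequently the functions $f(\lambda)=\omega(\gamma(\lambda)-\gamma(0))$, with $\omega\in V^*$ vanishing on $V_0$, form a space of real analytic functions of dimension $q^2$.

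We now use the classical argument that a curve has no defective secant varieties. Two independent analytic functions have a Wronskian which is not identically zero. Hence, in any space of such functions, the conditions $f(\lambda)=f'(\lambda)=0$ at a suitable $\lambda$ lower the dimension by two, or from one to zero. As $q^2\le2(N-1)$, suitable $\lambda_2,\ldots,\lambda_N$ leave only $f=0$. By analyticity, so do generic ones. Then $V_0$ and the first two families in \eqref{eq:span} span $V$. Finally, $G\to\gamma(0)$ as $\xi\to e_1$, so \eqref{eq:span} spans $V$ for positive $\xi$ close to $e_1$.
\end{proof}

\subsection{The Non-Existence on Sets of Positive Measure}\label{sec:non}

We first note that $\mathcal E_\sigma$ is a Borel set. By weak compactness, the infimum $m^R_\sigma$ of $\mathcal J_\sigma$ on $\{\|H\|\le R\}$ is attained and is lower semicontinuous in the data. Moreover $m_\sigma=\inf_{R\in\mathbb N}m^R_\sigma$, and $\mathcal E_\sigma=\bigcup_{R\in\mathbb N}\{m^R_\sigma=m_\sigma\}$.

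\begin{theorem}\label{thm:non}
Let $q>N$ and let $\bx$ be independent. Suppose that $\sigma>0$, or that $\sigma=0$ and $q\le N^2/2$. Then $\{\phi:(\bx,\phi)\notin\mathcal E_\sigma\}$ has positive measure.
\end{theorem}

\begin{proof}
We proceed in five steps. Note that $q\ge3$.

\medskip\noindent\textbf{Step 1. Toric configurations with a unique basis.}
We claim that there are a positive $\xi$ and a non-empty open set $\Omega\subset\Omega_0$ such that, for $\theta\in\Omega$, the only basis conserved by $\phi(\xi,\theta)$ is the standard one, up to order and phases.

First consider $N+1$ states. By Theorem \ref{thm:toric}(i) and Sard's theorem, there is a toric $(\phi_0,\ldots,\phi_N)$ which spans $\C^N$ and is a regular value of the corresponding map $\Psi$. Each conserved basis gives a preimage $(W,\xi,\theta)$ with $\xi$ positive. At this preimage the differential of $p\circ W^*\circ\Psi$ is onto, and its image is the image of $D$. So $D$ is bijective, and the basis is isolated among the conserved ones. By compactness, there are finitely many conserved bases. Rotate one of them to the standard basis.

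Every other one contains a non-diagonal rank-one projection $\Pi$. The trigonometric polynomial $\alpha\mapsto|\Pi\sum_s\xi_se^{-\ii\alpha_s}e_s|^2$ is not constant. Hence a generic further state $\phi_{N+1}=\sum_s\xi_se^{-\ii\alpha_s}e_s$ excludes all the other bases. Add arbitrary states of this form until there are $q+1$. The resulting $\phi(\xi,\theta)$ has a unique conserved basis, and $D$ is injective.

Uniqueness persists for nearby $\theta$. Otherwise, by compactness, there would be $\theta^n\to\theta$ and non-zero $A_n\to0$ in $\mathfrak o$ with
\[
0=p(e^{A_n}\phi(\xi,\theta^n))=DA_n+o(|A_n|),
\]
contrary to injectivity. Intersecting a neighbourhood of $\theta$ with $\Omega_0$ proves the claim.

\medskip\noindent\textbf{Step 2. The base point.}
If $\sigma>0$, let $\pi$ be the partition into singletons. If $\sigma=0$, let $\pi$ have the largest number of classes among the partitions for which $D^\pi$ is onto on $\Omega_0$. By Lemma \ref{lem:rank}, $\pi$ has $r\ge2$ classes. Let $P$ be the associated coordinate splitting, and let $a(s)$ be the class of $s$.

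Since $\R\bx$ is dense, $\Omega$ contains a point of the form
\begin{equation}\label{eq:base}
\theta_*^s=\kappa_s\bx+\vartheta^{a(s)},\qquad\kappa\in\R^N,\quad\vartheta\in(\T^q)^r .
\end{equation}
We perturb $\kappa$ and move its class means into $\vartheta$, so that in each class the $\kappa_s$ are distinct and have sum zero. With $\kappa$ fixed, $\vartheta$ can still vary in an open set.

For $C,\Gamma\in\mathbb N$, define the resonant set
\[
\mathcal R(C,\Gamma)=\{\alpha\in\T^q:\dist(\alpha,\lambda\bx)\le C/\lambda\text{ for some }\lambda\ge\Gamma\}.
\]
The part with $n\le\lambda\le n+1$ lies within $C/n$ of a segment of bounded length, so it has measure $O_C(n^{1-q})$. Since $q\ge3$, the measure of $\mathcal R(C,\Gamma)$ tends to zero as $\Gamma\to\infty$. By Lebesgue's density theorem, almost every $\alpha$ satisfies
\begin{equation}\label{eq:nonres}
\alpha\notin\R\bx,\quad\text{and for each }C\text{ some }\mathcal R(C,\Gamma)\text{ has density zero at }\alpha .
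\end{equation}
Choose $\vartheta$ so that all $\vartheta^a-\vartheta^b$, $a\ne b$, satisfy \eqref{eq:nonres}. A common shift does not change the states, so we may take $\vartheta^r=0$. Put $\phi_*=\phi(\xi,\theta_*)$ and $K_*=\diag(\kappa)$. From now on, $D$, $D^\pi$ and $dp^\pi$ are evaluated at $\phi_*$.

\medskip\noindent\textbf{Step 3. The relaxed problem near the base point.}
Let $\mathfrak o_\pi\subset\mathfrak o$ consist of the matrices which are off-diagonal for $P$. Consider the Hilbert manifold of all $\zeta=(A,\eta,K,\theta)$, where $A\in\mathfrak o_\pi$, $\eta\in\C P^{N-1}$, and $(P,K,\theta)$ is a relaxed control with $\theta^r=0$. Define $E(\zeta)\in\mathcal S$ by
\[
E_0(\zeta)=e^A\eta,\qquad E_j(\zeta)=e^A\exp\Big(-\ii\sum_a\theta_j^aP_a\Big)U_K(x_j)\eta .
\]
For $\zeta_*=(0,\xi,K_*,\vartheta)$ we have $E(\zeta_*)=\phi_*$. We need two facts about $dE$ at $\zeta_*$.

\smallskip
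(a) \emph{If $\sigma=0$, then $dE$ is onto.} With $A=0$, vary $\eta$ and $\theta$, and replace $U_K$ by $\exp(\sum_{j\ge1}Z_jl_j)U_K$, where the $Z_j$ are skew-Hermitian and block diagonal with traceless blocks. This applies an arbitrary infinitesimal block diagonal unitary at each knot $j\ge1$. Such unitaries act transitively on the vectors with given block norms, so these variations span $\ker dp^\pi$. The variations of $A$ supply the rest, because $D^\pi$ is onto and vanishes on block diagonal matrices.

\smallskip
(b) \emph{If $dE(\delta\zeta)=0$ and $\delta K$ is constant, then $\delta\zeta=0$.} Since the $\kappa_s$ are distinct in each class, $\delta K=\diag(\delta\kappa)+[A_1,K_*]$ with a block diagonal $A_1\in\mathfrak o$. Represent $\delta\zeta$ by a curve $\zeta(\tau)$ with
\[
A(\tau)=\tau\,\delta A,\qquad K(\tau)=e^{\tau A_1}\diag(\kappa+\tau\delta\kappa)e^{-\tau A_1}.
\]
Then $p\big(e^{-\tau A_1}e^{-\tau\delta A}E(\zeta(\tau))\big)=0$ for all $\tau$. Differentiation gives $D(A_1+\delta A)=0$, so $A_1=\delta A=0$. Now $dE_0(\delta\zeta)=0$ gives $\delta\eta=0$. The other components show that $\delta\kappa_sx_j+\delta\theta_j^{a(s)}$ is independent of $s$. As $\delta\kappa$ has sum zero in each class and $\delta\theta^r=0$, we obtain $\delta\kappa=0$ and $\delta\theta=0$.

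\smallskip
For $\phi$ near $\phi_*$, define a constraint set and an objective by
\[
\begin{cases}
\mathcal Z_\phi=\{\zeta:E(\zeta)=\phi\},\quad F(\zeta,\phi)=\cI(K),&\sigma=0,\\
\mathcal Z_\phi=\{\zeta:E_0(\zeta)=\phi_0\},\quad F(\zeta,\phi)=d_\sigma(E(\zeta),\phi),&\sigma>0 .
\end{cases}
\]
For $\sigma>0$ the blocks have rank one, so $K=0$. In both cases, if $\zeta\in\mathcal Z_\phi$, then $F(\zeta,\phi)$ is the cost of the relaxed control $(e^APe^{-A},e^AKe^{-A},\theta)$.

Near $\zeta_*$, the sets $\mathcal Z_\phi$ are fibres of a submersion. This is (a) for $\sigma=0$, and is clear for $\sigma>0$. The function $F$ is smooth and non-negative near $(\zeta_*,\phi_*)$, where it vanishes. Its Hessian on $T_{\zeta_*}\mathcal Z_{\phi_*}$ is $\|\delta K'\|_{L^2}^2$ or $\sigma^{-2}|dE(\delta\zeta)|^2$, respectively. By (b), it is positive definite. It is also coercive, since $\delta K'$ determines $\delta\zeta$ up to finitely many parameters.

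We apply the implicit function theorem to the gradient of $F$ along the fibres. It gives a non-degenerate local minimizer on $\mathcal Z_\phi$, depending smoothly on $\phi$. Let $\hat m(\phi)\ge0$ be its value and $\hat\theta(\phi)$ its phase component. By Taylor's formula, there is $c>0$ such that
\begin{equation}\label{eq:growth}
F(\zeta,\phi)\ge\hat m(\phi)+c\dist^2(\theta,\hat\theta(\phi))
\end{equation}
for all $(\zeta,\phi)$ near $(\zeta_*,\phi_*)$ with $\zeta\in\mathcal Z_\phi$. Lemma \ref{lem:real} and $\hat m(\phi_*)=0$ give
\begin{equation}\label{eq:upper}
m_\sigma(\bx,\phi)\le\hat m(\phi)\le C\dist^2(\phi,\phi_*).
\end{equation}
For $\zeta=(0,\xi,K_*,\theta)$ with $\theta$ near $\vartheta$, we have $F(\zeta,E(\zeta))=0$. Hence $\hat\theta(E(\zeta))=\theta$ by \eqref{eq:growth}. It follows that, for $a\ne b$,
\begin{equation}\label{eq:subm}
\hat\theta^a-\hat\theta^b\text{ is a submersion at }\phi_*,\text{ with value }\vartheta^a-\vartheta^b .
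\end{equation}

\medskip\noindent\textbf{Step 4. The form of a minimizer.}
Identify a neighbourhood of $\phi_*$ with a neighbourhood of $0$ in $T_{\phi_*}\mathcal S$. If a partition $\pi'$ strictly refines $\pi$, then $\sigma=0$ and $D^{\pi'}$ is not onto. Thus
\[
V_{\pi'}=\{v:dp^{\pi'}(v)\in\operatorname{im}D^{\pi'}\}
\]
is a proper subspace. Fix a closed ball $\mathbb B\subset T_{\phi_*}\mathcal S$ of positive radius which misses these finitely many subspaces.

Suppose that $\varepsilon_n\to0^+$, and that $\phi^n=\varepsilon_nv_n$, with $v_n\in\mathbb B$, admits an optimal quantum spline $H_n$. Let $\psi^n$ be its knot states. We pass to subsequences freely, so that $v_n\to v\in\mathbb B$. By \eqref{eq:upper},
\[
\|H_n'\|_{L^2}=O(\varepsilon_n),\qquad\dist(\psi^n,\phi_*)=O(\varepsilon_n).
\]
Write $H_n(0)=W_n\diag(\mu^n)W_n^*$. Then
\begin{equation}\label{eq:const}
U_{H_n}=W_ne^{-\ii x\diag(\mu^n)}W_n^*+O(\varepsilon_n),
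\end{equation}
and hence $p(W_n^*\psi^n)=O(\varepsilon_n)$. Every limit of $W_n$ therefore gives a basis conserved by $\phi_*$. By Step 1, we can reorder and rephase the columns so that $W_n=e^{Z_n}$, with $Z_n\to0$ in $\mathfrak o$. Since
\[
p(e^{-Z_n}\psi^n)=-DZ_n+O(\varepsilon_n+|Z_n|^2)
\]
and $D$ is injective, $Z_n=O(\varepsilon_n)$. Comparing the phases in \eqref{eq:const} with \eqref{eq:base}, we find
\begin{equation}\label{eq:phases}
(\mu_s^n-\mu_t^n)\bx\longrightarrow(\kappa_s-\kappa_t)\bx+\vartheta^{a(s)}-\vartheta^{a(t)}\quad\text{in }\T^q .
\end{equation}

Assume that all $\mu^n_s-\mu^n_t$ converge in $[-\infty,\infty]$, and let $\pi'$ be the partition defined by finite limits. If the limit for $s,t$ is finite, then \eqref{eq:phases} gives $\vartheta^{a(s)}-\vartheta^{a(t)}\in\R\bx$. By \eqref{eq:nonres}, $a(s)=a(t)$. By the injectivity of $\lambda\mapsto\lambda\bx$, the limit is $\kappa_s-\kappa_t$. In particular, $\pi'$ refines $\pi$.

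Apply Lemma \ref{lem:avg} to $W_n^*H_nW_n$, with the splitting given by $\pi'$. The off-diagonal part is $O(\varepsilon_n)$ and the gaps diverge. Hence
\[
o(\varepsilon_n)=p^{\pi'}(e^{-Z_n}\psi^n).
\]
If $\pi'\ne\pi$, then $\sigma=0$ and $\psi^n=\phi^n$. The right-hand side is then $\varepsilon_ndp^{\pi'}(v_n)-D^{\pi'}Z_n+O(\varepsilon_n^2)$. Dividing by $\varepsilon_n$ gives $v\in V_{\pi'}$, contrary to the choice of $\mathbb B$. Thus $\pi'=\pi$.

Let $\lambda_a^n$ be the mean of $\mu^n$ on the class $a$. After adding a constant scalar to $H_n$, we have $\lambda^n_r=0$. Factor $W_n=e^{A_n}T_n$, where $A_n\to0$ in $\mathfrak o_\pi$ and $T_n\to\Id$ is block diagonal and unitary. We have shown that
\begin{equation}\label{eq:form}
e^{-A_n}H_ne^{A_n}=\sum_a\lambda_a^nP_a+L_n+B_n,
\end{equation}
where $L_n\to K_*$ is block diagonal, $B_n\to0$ is off-diagonal, both limits are in $\mathcal H$, and
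\[
B_n(0)=0,\quad\tr(P_aL_n(0))=0,\quad\lambda_a^n\bx\to\vartheta^a,\quad g_n:=\min_{a\ne b}|\lambda_a^n-\lambda_b^n|\to\infty .
\]

\medskip\noindent\textbf{Step 5. The Diophantine inequality.}
In this step $n$ is large, and the constants do not depend on the sequence. Decompose $L_n=K_n+\sum_a(\beta_a^n)'P_a$ as in \eqref{eq:trace}. Both $\beta_a^n$ and its derivative vanish at $0$, so
\[
\sup_I|\beta_a^n|\le\|(\beta_a^n)''\|_{L^2}\to0 .
\]
Put $b_n=\|B_n'\|_{L^2}$ and
\[
\theta_j^{n,a}=\lambda_a^nx_j+\beta_a^n(x_j)-\beta_r^n(x_j),\qquad
\zeta_n=(A_n,e^{-A_n}\phi_0^n,K_n,\theta^n).
\]
Then $\zeta_n\to\zeta_*$. Lemma \ref{lem:avg}, applied to \eqref{eq:form}, gives $\dist(E(\zeta_n),\psi^n)\le Cb_n/g_n$.

If $\sigma=0$, apply \eqref{eq:growth} to $(\zeta_n,E(\zeta_n))$, and use $\psi^n=\phi^n$ and the Lipschitz continuity of $\hat m$ and $\hat\theta$. If $\sigma>0$, apply it to $(\zeta_n,\phi^n)$, and use the Lipschitz continuity of $d_\sigma$. Either way,
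\[
\cI(K_n)+d_\sigma(\psi^n,\phi^n)\ge\hat m(\phi^n)+\frac c2\dist^2(\theta^n,\hat\theta(\phi^n))-\frac{Cb_n}{g_n}.
\]
On the other hand, \eqref{eq:upper}, \eqref{eq:form} and \eqref{eq:trace} give
\[
\hat m(\phi^n)\ge\mathcal J_\sigma(H_n)\ge\cI(K_n)+d_\sigma(\psi^n,\phi^n)+\frac{b_n^2}2+\frac12\sum_a\|(\beta_a^n)''\|^2_{L^2}.
\]
Combining the two inequalities, we obtain
\[
\frac c2\dist^2(\theta^n,\hat\theta(\phi^n))+\frac12\sum_a\|(\beta_a^n)''\|_{L^2}^2\le\frac{Cb_n}{g_n}-\frac{b_n^2}2\le\frac{C^2}{2g_n^2}.
\]
Choose $a,b$ with $\lambda_a^n-\lambda_b^n=g_n$. Then
\begin{equation}\label{eq:dioph}
\dist\big(\hat\theta^a(\phi^n)-\hat\theta^b(\phi^n),\,g_n\bx\big)\le C_*/g_n,
\end{equation}
with an integer $C_*$ independent of the sequence.

By \eqref{eq:nonres}, there is $\Gamma$ such that $\mathcal R(C_*,\Gamma)$ has density zero at every $\vartheta^a-\vartheta^b$, $a\ne b$. By \eqref{eq:subm}, the set
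\[
\mathcal N=\bigcup_{a\ne b}(\hat\theta^a-\hat\theta^b)^{-1}\big(\mathcal R(C_*,\Gamma)\big)
\]
has density zero at $\phi_*$. By \eqref{eq:dioph} and $g_n\to\infty$, every sequence $\phi^n$ as in Step 4 has a term in $\mathcal N$. Hence, for all small $\varepsilon$, no configuration in $\varepsilon\mathbb B\setminus\mathcal N$ admits an optimal quantum spline. The proportion of $\varepsilon\mathbb B$ occupied by this set tends to $1$ as $\varepsilon\to0$.
\end{proof}

We finally use the Kuratowski--Ulam theorem \cite[Theorem 8.41]{Ke95}. It states that a Borel subset of a product of two Polish spaces is meagre if and only if its sections are meagre over a residual subset of one, and then of either, factor.

\begin{proof}[\bf The Proof of Theorem \ref{thm:main}]
Statement (iv) is the last assertion of Lemma \ref{lem:cpt}, applied to a traceless minimizing sequence.

\smallskip
\textbf{(iii).} A configuration is reducible if and only if $|\Pi\phi_j|=|\Pi\phi_0|$ for all $j$ and some projection $\Pi$ of rank $k\in\{1,\ldots,N-1\}$. The pairs $(\Pi,\phi)$ satisfying these equations form a compact semialgebraic set. For fixed $\Pi$ and $\phi_0$, each of the other $q$ states lies in a level set of a non-constant polynomial. The fibre over $\Pi$ thus has codimension at least $q$ in $\mathcal S$. The projections of rank $k$ form a manifold of dimension $2k(N-k)\le\lfloor N^2/2\rfloor$. Projecting to $\mathcal S$ proves the assertion on the reducible set.

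Let $\phi$ have distance $\rho>0$ from this set. The knot states of a relaxed control with $r\ge2$ are reducible. Hence $m^\infty_0=\infty$, and $m^\infty_\sigma\ge\rho^2/(2\sigma^2)>m_0\ge\bar m_\sigma$ for small $\sigma>0$. A relaxed minimizer then has one block.

\smallskip
\textbf{(i).} By Theorem \ref{thm:gen} and the Kuratowski--Ulam theorem, the complement of $\mathcal E_\sigma$ is meagre in $\mathcal X\times(\mathcal S\setminus\mathcal T)$. If $\phi\in\mathcal T$ and $\bx$ is independent, then $m_\sigma(\bx,\phi)=0$ by Lemma \ref{lem:real}. In that case,
\begin{equation}\label{eq:toric}
(\bx,\phi)\in\mathcal E_\sigma\iff\phi\in\mathcal C_\bx .
\end{equation}
We now apply Theorem \ref{thm:toric}. If $q>N$, then $\mathcal T$ is nowhere dense. If $q\le\sqrt{2N-2}$, then $\mathcal T\setminus\mathcal C_\bx$ is nowhere dense for every independent $\bx$. In both cases $\mathcal E_\sigma$ is residual. If $\sqrt{2N-2}<q\le N$, then $\mathcal X\times\operatorname{int}\mathcal T$ is non-empty. By \eqref{eq:toric} and the theorems of Kuratowski--Ulam and Fubini, $\mathcal E_\sigma$ is meagre and null there.

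Now let $\sigma=0$ and $q>N$. The function $m_0$ is upper semicontinuous. Indeed, let $H$ interpolate $(\bx,\phi)$. For nearby data $(\bz,\chi)$, there are small skew-Hermitian $A_0,\ldots,A_q$ with $e^{A_j}U_H(z_j)\phi_0=\chi_j$. With the Lagrange polynomials of $\bz$, the evolution $\exp(\sum_jA_jl_j)U_He^{-A_0}$ interpolates $(\bz,\chi)$, and its Hamiltonian is close to $H$ in $\mathcal H$.

Consequently $\{m_0<m_0^\infty\}$ is open. It is contained in $\mathcal E_0$, since on it a relaxed minimizer has one block. To see that it is dense, let $\phi\notin\mathcal T$ span $\C^N$; such $\phi$ are dense in $\mathcal S$. Every relaxed control of finite cost then has all $P_a\phi_0\ne0$, for otherwise $P_a$ would annihilate every $\phi_j$. Since $m_0^\infty$ is attained when finite, Theorem \ref{thm:gen} gives $m_0=\bar m_0<m_0^\infty$ for a dense set of knots.

\smallskip
\textbf{(ii).} If $\sigma=0$ and $q>N^2/2$, then $\mathcal E_0$ contains an open set of full measure, by (iii). In the other cases, fix an independent $\bx$. If $q\le N$, then by \eqref{eq:toric} and Theorem \ref{thm:toric}, almost no $\phi\in\operatorname{int}\mathcal T$ admits an optimal quantum spline. If $q>N$, Theorem \ref{thm:non} gives a set of positive measure without one. By Fubini's theorem, $\mathcal E_\sigma$ does not have full measure.
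\end{proof}

\end{document}
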